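# Online Routing in Acyclic Networks: Polynomial Lower Bounds and Better Static Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian online routing, buyers with independent values arrive one at a time. Each asks for a path between two vertices of a directed network with $n$ vertices and $m$ edges, all of capacity at least $B$. Fotakis, Platanos and Tolias gave an $O(m^{1/(B+1)})$-competitive static and anonymous bundle pricing. Their lower bounds do not apply to networks, so a polylogarithmic ratio remained possible.

We show that the ratio is polynomial. For every fixed $B$, no online algorithm is better than $\widetilde\Omega(m^{1/(3B+16)})$-competitive, even in acyclic networks with i.i.d. Bernoulli values and a known arrival order.

We also show that acyclic networks admit an $\widetilde O(n^{1/(2B)})$-competitive static and anonymous bundle pricing, where $\widetilde O$ hides a polylogarithm of the total capacity. The proof rests on a structure theorem: any multicommodity flow in an acyclic network can be rerouted, with a polylogarithmic increase in congestion, so that its paths make only $\widetilde O(\sqrt n)$ transfers on average.

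## 1. Introduction

A network operator sells bandwidth to customers who arrive over time. It must decide at once whether to admit each customer and which route to assign. We study this problem when the distributions of the customers' values are known, and we compare the operator with a prophet who sees all values in advance.

**General Background.** For a single item, one posted price secures half of the prophet's welfare [KS77, Sam84]. Posted prices also give constant ratios in large classes of auctions without complementarities [FGL15]. Routing has strong complementarities, since a path with a missing edge is worthless. Chawla, Miller and Teng [CMT19] nevertheless obtained logarithmic ratios on lines and trees by pricing bundles, and asked what can be done in more general networks.

**Context and Motivation.** Fotakis, Platanos and Tolias [FPT25] gave static and anonymous bundle prices with ratio $O(m^{1/(B+1)})$, both for single-minded auctions with $m$ items and for networks with $m$ edges. For auctions they proved a lower bound of $\widetilde\Omega(m^{1/(B+2)})$. For networks they gave no information-theoretic lower bound.

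The auction lower bound needs exponentially many distinct bundles, whereas a network has at most $n^2$ source-target pairs. With polynomially many buyers, fixed bundles and a fixed arrival order, a polylogarithmic ratio is always achievable [Rub16]. On the algorithmic side, the capacity analysis of [FPT25] treats a path as an arbitrary set of edges. This leaves two questions.

> 1. *Does uncertainty alone force a polynomial loss in online routing?*
> 2. *Can static prices benefit from the fact that bundles are paths?*

**Contribution in a Nutshell.** Both answers are positive in acyclic networks, a class that includes time-expanded networks. Write the optimal ratio for this class as $m^{c/B}$. As $B$ grows, earlier work allowed any $c$ between $0$ and $1$. We confine it to $[1/3,1/2]$. The lower bound applies to general directed networks as well. The upper bound needs acyclicity, and we do not determine the exact exponent.

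## 2. Model, Technical Overview and Main Results

**Model.** The network $G$ is a directed multigraph with $n$ vertices and integer capacities $c(e)\ge B$. Its total capacity is $U=\sum_e c(e)$. Buyer $b$ has a known pair $(s_b,t_b)$ of distinct vertices, called her *type*, and value $v_b$ for any edge set containing an $s_b$–$t_b$ path. We discard buyers for whom no such path exists.

Values are independent, nonnegative and finitely supported, with explicitly given probabilities $q_{b,v}=\Pr[v_b=v]$. An online algorithm irrevocably rejects each arriving buyer or assigns her a path. Its competitive ratio is the prophet's expected welfare $\mathrm{OPT}$ divided by its own.

Pricing mechanisms follow [FPT25]. Before any arrival, the seller posts a possibly random menu of priced bundles, and each entry can be taken once. An arriving buyer takes a utility-maximizing set of remaining entries. If these contain an exhausted item, she is *blocked* and receives nothing. The seller may divide the capacity of an edge into *lanes*, which are treated as separate items. An *almighty adversary* chooses the arrival order after seeing the menu and all values.

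### 2.1 Lower Bound

**Theorem 1.** *Fix $B\ge1$. For all sufficiently large $m$, there is an instance on an acyclic network with at most $m$ edges, each of capacity $B$, on which every randomized online algorithm has competitive ratio $\widetilde\Omega(m^{1/(3B+16)})$. The instance has at most $m$ buyers, i.i.d. Bernoulli values and a fixed, known arrival order.*

The hardness comes from the choice of route. Every route of an early buyer obstructs some later buyers. The prophet obstructs only buyers of value zero, while an online algorithm has to guess. A dyadic arrangement of the buyers turns this into a polynomial gap.

### 2.2 Static Bundle Pricing

**Theorem 2.** *In every acyclic network with $n$ vertices and capacities at least $B$, there is a static and anonymous bundle pricing with competitive ratio $O\big(n^{1/(2B)}\log^{O(1)}(2U)\big)$ against the almighty adversary. Its menu can be sampled in expected time polynomial in the input size and $U$.*

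For polynomially bounded capacities, this improves the exponent $1/(B+1)$ for every fixed $B\ge2$. For $B\ge3$ it is below the auction lower bound of [FPT25], so acyclic routing is polynomially easier than single-minded allocation.

If $B+1$ paths travel together along many edges, they overload all of these edges but form only one conflict. We therefore look for a fractional solution whose paths rarely come together.

A *predecessor map* assigns to some edges $e$ an edge $\mathrm{pred}(e)$ entering the tail of $e$. A path containing $e$ makes a *transfer* at $e$ unless it arrives through $\mathrm{pred}(e)$. A *routing* is a fractional multicommodity flow given by path weights $x_P\ge0$. Its *value* is $\sum_Px_P$, and the *load* of $e$ is $\sum_{P\ni e}x_P$.

**Theorem 3.** *Let $G$ be an acyclic multigraph with $n$ vertices, $m$ edges and nonnegative edge lengths. Suppose we are given a routing of value $F$ on shortest paths. In polynomial time we can find a predecessor map and a routing $x$ of the same demands on shortest paths such that, for some $C=O(\log^{O(1)}(2m))$,*

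1. *the maximum load increases by a factor of at most $C$, and*
2. *$\sum_P x_P\cdot(\text{number of transfers of }P)\le C F\sqrt n$.*

This is tight up to polylogarithmic factors. In the crossing grid of [GKR+03], $\Theta(\sqrt n)$ unit demands can be routed with load two. Paths of different demands always share an edge, and one of them transfers at their first common edge.

The proof first mixes the commodities, so that adjacent edges carry nearly the same blend. Flow can then be pushed around most short cycles as if there were one commodity. We use such pushes to concentrate the flow on long unbranched stretches.

## 3. Related Work

**Online Routing.** Awerbuch, Azar and Plotkin [AAP93] obtained logarithmic ratios for logarithmic capacities. For unit capacities, Bartal, Fiat and Leonardi [BFL06] proved a polynomial lower bound for randomized algorithms, using correlated requests. Recent information-theoretic lower bounds concern unit-supply single-minded auctions [FPT26] and online directed network design [HLMT26].

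**Offline Routing.** The ratio $O(m^{1/(B+1)})$ also appears offline [KS04], and acyclic networks admit an $O(\sqrt n)$-approximation [CKS06]. Chuzhoy, Guruswami, Khanna and Talwar [CGKT07] proved an $n^{\Omega(1/B)}$ integrality gap and hardness of approximation. Neither limits a computationally unbounded online algorithm. Theorem 1 borrows two tools from that line of work: directions in convex position that force paths to be straight (see also [Hes03]), and randomly chosen meetings of these paths.

**Paths with Few Merges.** Without capacities, consistently chosen paths merge rarely [CE06], but they can have very high congestion. Network coding gives polynomial bounds on merges among systems of disjoint paths in acyclic networks [LSB06, Han19]. Treewidth sparsifiers [CC15] are a related undirected notion. Theorem 3 preserves arbitrary fractional demands, including the very small ones created by unlikely buyers.

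**Pricing.** We take four ideas from [FPT25]: the scaled ex-ante relaxation, a limited stock at the threshold value, independently sampled paths, and a grand bundle for very large values.

## 4. Notation and Preliminaries

A *cycle* is a cycle of the underlying undirected multigraph. Loops and pairs of parallel edges count as cycles. To *push* $t$ around an oriented cycle is to add $t$ on its forward arcs and subtract $t$ on its backward arcs. The *rank* of a graph is the number of edges outside a spanning forest. For a function on edges, its value on a set is the sum over that set.

We use three standard facts.

**Fact A (region growing [GVY96]).** *Given a multigraph on $\nu$ vertices with edge weights $\omega\ge0$ and lengths $d\ge0$, we can find in polynomial time an edge set $X$ with $\omega(X)=O(\log 2\nu)\sum_a\omega_ad_a$, and a spanning forest of the remaining graph whose fundamental cycles have length at most $1/2$.*

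To obtain this form, grow regions of radius $1/8$ and also delete all edges longer than $1/4$.

**Fact B (Moore bound [AHL02]).** *A multigraph with $\nu\ge1$ vertices and at least $1.3\nu$ edges has a cycle with at most $c_0\log 2\nu$ edges, where $c_0$ is an absolute constant.*

**Fact C (flow integrality).** *A flow $\varphi$ from a set of sources to a set of sinks is an efficiently computable convex combination of flows in which each arc $a$ carries $\delta\lfloor\varphi_a/\delta\rfloor$ or $\delta\lceil\varphi_a/\delta\rceil$.*

## 5. Routings with Few Transfers: The Proof of Theorem 3

Fix the demands and let $\tau=F\sqrt n$. All routings in this section meet these demands and use shortest paths. We write $f_e$ for the load of $e$ and $f_i(e)$ for the part due to commodity $i$. Here $\widetilde O$ hides fixed powers of $\log 2m$.

### 5.1 Mixing the Commodities

For $f_e>0$, the *blend* of $e$ is the probability vector $\mu_e=(f_i(e)/f_e)_i$. Given vectors $\mu_v$ on the vertices, define for $e=(u,v)$
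$$\ell_e=\|\mu_e-\mu_u\|_1+\|\mu_e-\mu_v\|_1 .$$

**Lemma 1.** *Given any routing, we can find in polynomial time a routing with the same loads, and vectors $\mu_v$, such that $\sum_ef_e\ell_e\le4\tau$.*

*Proof.* Among routings with these loads, let $x$ maximize $-\sum_Px_P\ln x_P$. Suppose $P',Q'$ arise from $P,Q$ by exchanging their subpaths between two common vertices. They are again shortest paths, and moving weight between the two pairs preserves all loads and demands. Optimality therefore gives $x_Px_Q=x_{P'}x_{Q'}$.

Let $f_v$ be the weight of the paths containing $v$, let $f_i(v)$ be the part due to $i$, and set $\mu_v(i)=f_i(v)/f_v$. For an edge $e$ leaving $v$,
$$f_i(e)f_v-f_i(v)f_e=\sum_{P\ni v\text{ of commodity }i}\ \sum_{Q\ni v}x_Px_Q\big(\mathbf 1[e\in P]-\mathbf 1[e\in Q]\big).$$

If $P$ and $Q$ meet again after $v$, exchange their subpaths from $v$ to their last common vertex. This involution preserves $x_Px_Q$ and negates the bracket, so such pairs cancel.

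Let $A_v$ be the total weight $x_Px_Q$ of the ordered pairs whose last common vertex is $v$. Since $A_v\le f_v^2$,
$$\sum_{e\text{ leaving }v}f_e\|\mu_e-\mu_v\|_1\le 2A_v/f_v\le2\sqrt{A_v}.$$
Acyclicity gives $\sum_vA_v\le F^2$. By Cauchy–Schwarz, the sum over all $v$ is at most $2\tau$. Entering edges are symmetric.

For fixed loads, minimizing $\sum_ef_e\ell_e$ is a linear program in the variables $f_i(e)$ and $\mu_v(i)$. This gives the algorithm. ∎

### 5.2 The Transition Graph

We build an acyclic graph $D$ of maximum degree three. It has a node $[e',e]$ for each pair of consecutive edges of $G$. Each edge $e$ also gets a *main arc*, a source terminal and a sink terminal.

- A binary in-tree leads to the tail of the main arc from its source terminal and from all nodes $[e',e]$.
- A binary out-tree leads from the head of the main arc to its sink terminal and to all nodes $[e,e'']$.

Terminals have degree one. The number $|D|$ of nodes and arcs is $O(m^2)$.

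A nonnegative flow $\varphi$ of value $F$ from the source terminals to the sink terminals is *admissible* if its values on the main arcs are the loads of some routing. Every routing yields an admissible flow, and the largest arc flow occurs on a main arc. For an admissible flow, $\ell$ denotes the lengths of Lemma 1 on main arcs, and zero elsewhere.

**Lemma 2.** *Let $Z$ be an oriented cycle in the support of an admissible flow $\varphi$. If $0<t\le(1-\ell(Z))\varphi_a$ for every backward arc $a$, then pushing $t$ around $Z$ preserves admissibility.*

*Proof.* We may assume that $Z$ has main arcs. They form a closed trail in the undirected version of $G$. Let $\alpha_i$ be the minimum of $\mu_e(i)$ over this trail. The triangle inequality gives $\alpha:=\sum_i\alpha_i\ge1-\ell(Z)$.

Push $t\alpha_i/\alpha$ units of commodity $i$ around the trail. On a backward edge this amount is at most $\alpha_if_e\le f_i(e)$. No commodity gains a new edge, so each still decomposes into shortest paths. ∎

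At a node of degree three, two arcs lie on the same side. If they carry $x$ and $y$, the node's *entropy* is
$$(x+y)\ln(x+y)-x\ln x-y\ln y\ \ge\ \min\{x,y\}.$$
Let $H(\varphi)$ be the sum of these entropies. It scales linearly with $\varphi$.

**Lemma 3.** *If deleting an arc set $X$ turns the support of $\varphi$ into a forest, then $H(\varphi)\le(4F+2\varphi(X))\ln|D|$.*

*Proof.* Start a random walk at a source terminal chosen in proportion to its flow, and choose each next arc in proportion to its flow. The walk uses $a$ with probability $\varphi_a/F$. Its entropy is at least $1/F$ times the total entropy of the nodes with two outgoing arcs.

The walk is determined by its start, its arcs in $X$ and its end. This list has expected length $2+\varphi(X)/F$, so its entropy is at most $(2+\varphi(X)/F)\ln|D|$. The reversed walk handles the nodes with two incoming arcs. ∎

The main work is the following reduction.

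**Lemma 4.** *Let $\varphi_0$ be admissible, with maximum load $1/2$ and $H_0=H(\varphi_0)>0$. For any integer $\Lambda\ge2$, we can find, in time polynomial in the input size and $\Lambda$, an admissible flow with maximum load at most $3$ and entropy $\widetilde O(H_0/\Lambda+\Lambda^{10}\tau)$.*

### 5.3 The Proof of Lemma 4

Put $\lambda=\Lambda^{-2}$ and $\delta=\lambda^2/2$. Note that $\tau\ge F\ge1/2$.

**Step 1: Remove Light Arcs from Cycles.**

**Claim 5.** *We can find an admissible flow $\varphi\le1$ and arc sets $X_\lambda,X_1$ with the following property. Let $\omega_a=\min\{1,\varphi_a/\delta\}$. For $\theta\in\{\lambda,1\}$,*
$$\omega(X_\theta)=\widetilde O(\tau/\delta+\theta H_0),$$
*and every arc on a cycle of $\operatorname{supp}\varphi-X_\theta$ carries more than $\theta$.*

*Proof.* Let $p=\lceil\log_2 4m\rceil$, $\psi(z)=(H_0/m)(2z)^p$ and $\varepsilon=1/(p|D|)$. Starting from $\varphi_0$, we decrease
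$$\Phi(\varphi)=H(\varphi)+\sum_e\psi(f_e).$$
Initially $\Phi\le2H_0$. Hence we always have $\sum_e(2f_e)^p\le2m$, and so $\varphi\le1$.

Set $\kappa_e=\psi''(f_e+\varepsilon)$ on main arcs, and $\kappa=0$ elsewhere. Then
$$\sum_e\kappa_e=O(p^2H_0/m)\sum_e\max\{1,2f_e\}^p=O(p^2H_0).$$
Call an arc *tiny* if it carries less than $2\varepsilon$. Tiny arcs have total $\omega$-weight at most $1/\delta\le2\tau/\delta$.

We next bound the second derivative of $H$ along a push around a cycle $Z$. Consider consecutive arcs $a,a'$ of $Z$. Their common node contributes $-(1/\varphi_a+1/\varphi_{a'})$ if they lie on the same side of it, and $-|1/\varphi_a-1/\varphi_{a'}|$ otherwise. As $D$ is acyclic, $Z$ splits into maximal directed paths. Telescoping along the path that contains the lightest arc gives
$$H''\le-2/\min_{a\in Z}\varphi_a. \tag{1}$$

For each $\theta$, apply Fact A to the arcs that are not tiny, with weights $\omega$ and lengths $\ell+\theta\kappa$. Let $X_\theta$ consist of the deleted arcs and the tiny arcs. Lemma 1 gives the required bound on $\omega(X_\theta)$.

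Every arc on a cycle lies on a fundamental cycle. So we are done unless some fundamental cycle $Z$ has minimum flow $z\le\theta$.

In that case $\ell(Z)\le1/2$ and $\kappa(Z)\le1/(2z)$. By Lemma 2, we may push $\varepsilon$ in either direction. Throughout this range, (1) gives
$$\Phi''\le-\frac4{3z}+\frac1{2z}\le-\frac56 .$$
One of the two pushes therefore decreases $\Phi$ by at least $\varepsilon^2/3$. We perform it, recompute $\ell$ and start again. This happens polynomially often. ∎

In particular, $\operatorname{supp}\varphi-X_1$ is a forest. Let $Y$ be the set of arcs on cycles of $\operatorname{supp}\varphi-X_\lambda$. On $Y$ we have $\varphi>\lambda$ and $\omega=1$, so
$$\operatorname{rank}(Y)\le\omega(X_1). \tag{2}$$

**Step 2: Separate a Reserve.** Round $\varphi$ randomly to a flow $\hat\varphi$ using Fact C. Arc $a$ stays in the support with probability $\omega_a$. By Markov's inequality, we can fix an outcome whose support has at most $4\omega(X_\theta)$ arcs of each $X_\theta$ and at most $8F/\delta$ terminals.

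Put $g=(1-\lambda)\hat\varphi$ and $r=\varphi-g$. Then $0\le g\le1$. Since $r=\lambda\varphi+(1-\lambda)(\varphi-\hat\varphi)$,
$$\delta\le r_a\le2\lambda\qquad\text{for all }a\in Y. \tag{3}$$

From now on $r$ is fixed. We change $g$ only by pushes around cycles of $\operatorname{supp}g-X_\lambda$, all of which lie in $Y$. We maintain $0\le g\le2$ and the admissibility of $r+g$.

**Step 3: Remove Branchings.** Suppress the nodes of degree two in $\operatorname{supp}g$. The resulting edges, called *links*, are directed paths on which $g$ is constant. A link is *fractional* if its value is not an integer, and *overloaded* if its value exceeds $1$.

Let $N$ be the number of nodes of degree three and $o$ the number of overloaded links. Our potential is
$$\Psi=\#\{\text{fractional links}\}+\Lambda o .$$
Initially $o=0$. A graph with degrees one and three has at most $3\cdot\text{rank}+2\cdot\#\text{leaves}$ edges. Hence the initial potential is
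$$\Psi_0=O(\omega(X_1)+F/\delta)=\widetilde O(H_0+\Lambda^4\tau).$$

Set $J=\lceil c_0\log 2|D|\rceil$, $\sigma=(1+\Lambda)J$ and $L=1501\sigma J$. Compute $\ell$ for the current flow $r+g$. A link is *bad* if it meets $X_\lambda$, ends at a terminal, or has $\ell$-length more than $\delta/(2L)$ within $Y$. Other links are *good*.

By (3) and Lemma 1, $\ell(Y)\le4\tau/\delta$. So the number $k$ of bad links always satisfies
$$k\le4\omega(X_\lambda)+8F/\delta+8L\tau/\delta^2=\widetilde O(H_0/\Lambda^2+\Lambda^9\tau).$$

Consider a push of $t\le1$ around a cycle of at most $L$ good links that keeps $g$ nonnegative. The cycle has $\ell$-length at most $\delta/2$. Its backward arcs carry at least $t+\delta$ in $r+g$. Since $t\le(1-\delta/2)(t+\delta)$, Lemma 2 shows that $r+g$ stays admissible.

**Claim 6.** *If $N>1000(o+\sigma k)$, then some push of this kind decreases $\Psi$ and keeps $g\le2$.*

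*Proof.* Each push below stops when the first fractional link on the cycle becomes integral. Its amount is therefore less than $1$, and no fractional link crosses an integer. Deleting empty links and suppressing nodes afterwards cannot increase $\Psi$. In particular, a push around a cycle of fractional links decreases $\Psi$.

Let $\mathcal F$ be the graph of good fractional links. It has at most $3N/2$ edges, so any family of its edge-disjoint paths has at most $N/(1000\sigma)$ members longer than $1500\sigma$. By flow conservation, a node incident to no bad link has $\mathcal F$-degree $0$, $2$ or $3$. Let $n_3$ count the nodes of $\mathcal F$-degree three.

*Case 1: $n_3\ge N/(100\sigma)$.* From these nodes, follow $\mathcal F$ through nodes of $\mathcal F$-degree two. At most $2k\le0.2n_3$ of the $3n_3$ walks reach a leaf of $\mathcal F$. Thus at least $1.4n_3$ paths have both ends among the $n_3$ nodes, and at least $1.3n_3$ of them have length at most $1500\sigma$. Fact B gives a cycle of at most $L$ good fractional links.

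*Case 2: $n_3<N/(100\sigma)$.* Call a node *special* if it has $\mathcal F$-degree three or is incident to a bad link. There are at most $0.012N/\sigma$ special nodes.

Call a node of degree three *plain* if it is incident to no overloaded link and its $\mathcal F$-distance from every special node exceeds $\sigma$. The number of nodes of degree three that are not plain is at most
$$2o+(3\sigma+1)\cdot0.012N/\sigma\le N/20.$$

A plain node has two fractional links on one side and a link of value $1$ on the other. A *connector* is a link of value $1$ with two plain ends. The connectors form a matching of size at least $(19N/20-3N/20)/2=0.4N$.

Suppose first that the ends of a connector are joined by an $\mathcal F$-path of at most $\sigma$ links. This path has at least two links, since a single link would form a directed cycle with the connector. By conservation, the values along the path, signed by direction, are congruent modulo $1$. Push in the direction that lowers the connector. The whole path becomes integral, and the connector becomes fractional but not overloaded. So $\Psi$ decreases.

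Otherwise, greedily choose connectors so that all chosen ends have pairwise $\mathcal F$-distance more than $\sigma$. Each choice excludes at most $4\sigma$ others, so we obtain $\nu\ge0.08N/\sigma$ connectors.

From each chosen end, follow $\mathcal F$ in both directions until reaching a chosen end or a special node. At most $0.036N/\sigma\le0.45\nu$ of these $4\nu$ walks reach a special node. After discarding paths longer than $1500\sigma$, more than $1.3\nu$ paths between chosen ends remain.

Contract the chosen connectors and apply Fact B. We obtain a cycle made of at most $J$ paths and at most $J$ connectors. If it has no connector, it is a fractional cycle. Otherwise each of its paths joins distinct chosen ends, and so has more than $\sigma$ links.

Pushing around this cycle makes one entire path integral. Each connector stays in $(0,2)$ and adds at most $1+\Lambda$ to $\Psi$. Since $\sigma=(1+\Lambda)J$, the potential decreases. ∎

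The cycles above can be found by breadth-first search. After at most $\Psi_0$ pushes, we have $o\le\Psi_0/\Lambda$ and
$$N\le1000(o+\sigma k)=\widetilde O(H_0/\Lambda+\Lambda^{10}\tau).$$

The flow $\varphi^*=r+g$ is admissible and at most $3$. It has the same support as $\varphi$ and equals $\varphi$ outside $Y$.

To turn this support into a forest, first delete $X_\lambda$, which carries at most $\omega(X_\lambda)$. Then extend a spanning forest of $Y\cap\operatorname{supp}g$ to one of $Y$, and delete the other arcs of $Y$.

At most $\operatorname{rank}(\operatorname{supp}g)\le N$ of these arcs lie in $\operatorname{supp}g$. By (2) and (3), the others carry at most $2\lambda\,\omega(X_1)$ in total. The deleted flow is thus at most
$$\omega(X_\lambda)+3N+2\lambda\,\omega(X_1)=\widetilde O(H_0/\Lambda+\Lambda^{10}\tau).$$
Lemma 3 completes the proof of Lemma 4. ∎

### 5.4 From Low Entropy to Few Transfers

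The ratio $R=H/\tau$ is invariant under scaling and is initially polynomial in $m$. Apply Lemma 4 with $\Lambda=\lceil R^{1/11}\rceil$, rescaling before and after. This replaces $R$ by at most $AR^{10/11}$, for some $A=\widetilde O(1)$, and multiplies the maximum load by at most $6$.

After $O(\log\log 4m)$ applications we have $R\le2A^{11}$. Thus $H=\widetilde O(\tau)$, and the load has grown by a factor $\widetilde O(1)$.

For each edge $e$, walk backwards through its in-tree, always along the heavier arc. If the walk ends at $[e',e]$, set $\mathrm{pred}(e)=e'$ and let $\pi_e$ be the flow through that node. Otherwise set $\pi_e=0$. Each step loses at most the entropy of its node, so
$$\sum_e(f_e-\pi_e)\le H+F.$$
Also $\pi_e\le f_e$, and the values $\pi_e$ with $\mathrm{pred}(e)=e'$ sum to at most $f_{e'}$.

Take the routing of Lemma 1. For $e'=\mathrm{pred}(e)$, send $\pi_e\min\{\mu_{e'}(i),\mu_e(i)\}$ units of commodity $i$ from $e'$ to $e$. These amounts fit within the commodity's flow on both edges. Match the remaining incoming and outgoing flow of each commodity arbitrarily, and decompose into paths accordingly.

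The total weight of transfers is at most
$$\sum_e(f_e-\pi_e)+\sum_e\pi_e(\ell_e+\ell_{\mathrm{pred}(e)})\le H+F+8\tau=\widetilde O(F\sqrt n).$$
This proves Theorem 3. ∎

## 6. Static and Anonymous Bundle Pricing: The Proof of Theorem 2

We may assume $B\le\lceil\log_2n\rceil$, since lowering $B$ to this value changes the claimed ratio by a constant factor. Split each edge into $\lfloor c(e)/B\rfloor$ lanes of capacity $B$. In this section, edges are lanes and $m\le U$ is their number. With $C$ from Theorem 3, put
$$\gamma=C\,(100\,C\sqrt n)^{1/B}.$$

**Step 1: The Scaled Relaxation.** For a reserve price $w\ge0$, consider
$$V(w)=\max\Big\{\sum_{b,v,P}(v-w-\varepsilon|P|)\,x_{b,v,P}\ :\ x\ge0,\ \sum_Px_{b,v,P}\le q_{b,v},\ \text{all loads}\le1/\gamma\Big\},$$
where $P$ ranges over $s_b$–$t_b$ paths. This program can be solved in its edge formulation.

Choose $\varepsilon>0$ so that $\varepsilon m$ is half the optimum for $w=\varepsilon=0$. The prophet's expected allocation becomes feasible when spread evenly over lanes and divided by $2B\gamma$. Hence
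$$V:=V(0)\ge\mathrm{OPT}/(4B\gamma). \tag{4}$$
Let $F(w)\le m$ be the total weight of an optimal solution for $w$.

**Lemma 7.** *For every $w>0$, some menu obtains expected welfare at least $wF(w)/30$.*

Steps 2 and 3 prove this lemma.

**Step 2: Construction of the Menu.** Give each edge a length equal to $\varepsilon$ plus its optimal dual price. For a type $i=(s,t)$, let $\theta_i=w+\mathrm{dist}(s,t)$. By complementary slackness, the solution uses only shortest paths. It serves values above $\theta_i$ fully and does not serve values below $\theta_i$.

Let $S_i$ and $M_i$ be the numbers of type-$i$ buyers with value above $\theta_i$ and equal to $\theta_i$, respectively. Write $a_i=\mathbb E S_i$ and $q_i=\mathbb EM_i$. The demand of type $i$ in the solution is $F_i=a_i+u_i$, for some $0\le u_i\le q_i$. Apply Theorem 3 to obtain a routing $x$ of these demands, with loads at most $C/\gamma$.

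For each type with $F_i>0$, independently draw a Poisson variable $K_i$ with mean $u_i/\min\{1,q_i\}$, taking $K_i=0$ if $q_i=0$. We post

- $K_i$ entries with distinct prices in $(\theta_i-\eta,\theta_i)$, and
- one further entry per buyer of type $i$, with distinct prices in $(\theta_i,\theta_i+\eta)$.

Each entry is an independently drawn path of type $i$, equal to $P$ with probability $x_P/F_i$. We choose $\eta<\min\{w,\varepsilon\}/4$ so small that no possible value other than $\theta_i$ lies within $\eta$ of $\theta_i$.

A buyer of type $i$ buys only the cheapest remaining entry of her own type. Indeed, a path of another type that contains a path for her has an extra edge, so it costs more than $\theta_i+\varepsilon-\eta$. Any $j\ge2$ entries that together contain a path for her cost more than $\theta_i+(j-1)w-j\eta$. Both amounts exceed $\theta_i+\eta$, and the entries of her own type never run out. Every purchaser therefore has value at least $\theta_i\ge w$.

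**Step 3: Counting Sales and Blocked Buyers.** In every arrival order, the number of type-$i$ entries taken lies between
$$\max\{S_i,\min\{K_i,M_i\}\}\qquad\text{and}\qquad Z_i:=S_i+\min\{K_i,M_i\}.$$
We drop the index $i$ in the next two estimates.

By the Paley–Zygmund inequality, $M>q/2$ with probability at least $\min\{1,q\}/8$. On this event, $\mathbb EK\le2M$. Splitting $K$ into $M$ independent Poisson variables gives
$$\mathbb E[\min\{K,M\}\mid M]\ge M\big(1-e^{-\mathbb EK/M}\big)\ge0.4\,\mathbb EK.$$
Hence $\mathbb E\min\{K,M\}\ge u/20$. Over all types, at least $F(w)/21$ entries are taken in expectation.

Write $(z)_j$ for the falling factorial. Buyers are independent, and none is counted by both $S$ and $M$. So $\mathbb E[(S)_k(M)_j]\le a^kq^j$, which implies
$$\mathbb E\big[(S)_k\mathbf 1[M\ge j]\big]\le a^k\min\{1,q\}^j.$$
We also have $(\min\{K,M\})_j\le(K)_j\mathbf 1[M\ge j]$ and $\mathbb E(K)_j=(\mathbb EK)^j$. The binomial identity for falling factorials now gives
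$$\mathbb E(Z_i)_j\le F_i^{\,j}\qquad\text{for all }j. \tag{5}$$

Call the $Z_i$ cheapest entries of each type *candidates*. Every entry taken is a candidate, whatever the adversary does. The variables $Z_i$ are independent of one another and of the sampled paths. By (5), the expected number of tuples of distinct candidates with paths $(P_0,\dots,P_B)$ is at most $\prod_jx_{P_j}$.

A blocked entry shares an edge with $B$ accepted entries, and different blocked entries give different such sets. At the first edge common to all $B+1$ paths of a set, one of them makes a transfer.

Let $\beta_e$ be the weight of the paths that transfer at $e$, and $f_e$ the load of $e$. The expected number of blocked buyers is at most
$$\sum_e\beta_ef_e^B\le CF(w)\sqrt n\,(C/\gamma)^B=F(w)/100.$$
Since $1/21-1/100>1/30$, Lemma 7 follows. ∎

**Step 4: Choosing the Reserve Price.** For $w'>w$, feasibility of the optimal solutions gives
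$$V(w)-V(w')\le(w'-w)F(w)\qquad\text{and}\qquad wF(w)\le V.$$
Consider $w=V,V/2,V/4,\dots$, stopping at the first value that is at most $V/(4m)$. Telescoping yields
$$V\le V/4+\sum_wwF(w)+V(2V).$$

If $V(2V)<V/4$, one of these $O(\log2m)$ reserves has $wF(w)=\Omega(V/\log2m)$. We use the menu of Lemma 7 for that reserve.

Otherwise, the solution for $w=2V$ has total weight at most $1/2$ and welfare $A\ge V/4$. Offer the whole network once, at a price $p\in[A/3,2A/3]$ that is not a possible value. Then $\sum_b\mathbb E(v_b-p)_+\ge A-p$.

Let $z$ be the probability that no value exceeds $p$. A buyer finds the bundle available whenever no other value exceeds $p$. The expected welfare is therefore at least $p(1-z)+z(A-p)\ge A/3$.

In both cases, (4) gives the ratio $O(B\gamma\log2m)=O\big(n^{1/(2B)}\log^{O(1)}(2U)\big)$. ∎

## 7. Lower Bound: The Proof of Theorem 1

Fix $B$, let $K$ be a sufficiently large power of two, and set
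$$h=\log_2K,\qquad\Delta=Kh^2,\qquad T=8K\Delta^2(2K)^B,\qquad\Gamma=\mathbb Z_{KT\Delta}\times\mathbb Z_{KT\Delta^2}.$$

**Lower-Bound Instance.** A *line* is a pair $(x,a)$ with $x\in\Gamma$ and *direction* $a\in\{0,\dots,\Delta-1\}$. At time $t\in\{0,\dots,KT\}$, it visits the *site* $(x+t(a,a^2),t)$. Each site lies on exactly one line of each direction.

For $j=1,\dots,K-1$, *window* $j$ consists of the times $(j-1)T+1,\dots,jT$.

Each line carries $K$ *families* of buyers, one for each *group* $g\in\{1,\dots,K\}$. A family has $\Delta$ buyers and its own directed tree running along the line. The tree starts at the family's source at time $0$, as a single *trunk*. Between times $(g-1)T$ and $(g-1)T+1$, it forks into $\Delta$ *branches*. Each branch ends at one buyer's target at time $KT$.

Every buyer independently has value $1$ with probability $1/\Delta$, and value $0$ otherwise. The groups arrive in the order $K,K-1,\dots,1$.

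For window $j$, let $R$ be the largest power of two dividing $j$. Its *early groups* are $j+1,\dots,j+R$, and its *late groups* are $j-R+1,\dots,j$. These are the two halves of a dyadic interval. The trunks of the window are those of its early groups. The branches of the window are those of its late groups.

**Gadgets.** At each site of a window, we independently make the following choices.

1. Pick $B$ of the window's trunks through the site, uniformly and independently. If two have the same direction, build nothing.
2. For each remaining direction, pick uniformly one of the window's branches through the site in that direction. Assign it to one of $h$ *sections*, uniformly at random.

The gadget has a directed path, its *spine*, made of the $h$ sections separated by single edges. Each section has one edge for each branch assigned to it, and that branch is routed through this edge. The last $B-1$ trunks are routed through the entire spine.

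The first trunk, called the *chooser*, enters a private vertex that has an edge to the start of every section. It leaves from a second private vertex that has an edge from the end of every section.

Outside the gadgets the trees are disjoint, and single edges join their consecutive sources, forks, gadgets and targets. All edges have capacity $B$, and the network is acyclic. There are at most $KT|\Gamma|$ gadgets, each accounting for $O(\Delta)$ edges. Hence the number of edges is
$$O(K^3T^3\Delta^4)=\widetilde O(K^{3B+16}). \tag{6}$$

**Lemma 8.** *Every path from a buyer's source to her target follows her own trunk and branch. Its only freedom is in gadgets where her trunk is the chooser, and there it traverses at least one whole section.*

*Proof.* Let $a$ be her direction, and let $a_t$ be the direction that the path uses between times $t-1$ and $t$. The displacement $\sum_t(a_t,a_t^2)$ equals $KT(a,a^2)$ in $\Gamma$. Both coordinates are smaller than their moduli, so equality holds over the integers. Thus $\sum_t(a_t-a)^2=0$.

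A gadget has at most one trunk or branch of each direction. The path must therefore leave every gadget on the trunk or branch by which it entered. ∎

Let $X$ be a set of trunks and $Y$ a set of branches of one window. Call a site of that window *crowded* if at least $R\Delta/K$ of the $R\Delta$ trunks through it lie in $X$, and at least $R\Delta^2/K$ of the $R\Delta^2$ branches through it lie in $Y$.

**Lemma 9.** *The gadgets can be chosen so that the following holds for every window and all $X,Y$. If more than an $R/K$ fraction of the window's sites are crowded, then some gadget has all its trunks in $X$ and a branch of $Y$ in every section.*

*Proof.* At a crowded site, each trunk picked lies in $X$ and has a new direction with probability at least $1/K-B/\Delta\ge1/(2K)$.

Given the trunks, the number of $Y$-branches in a section is a sum of independent indicators with mean at least $(h^2-B)/h\ge h/2$. Every section therefore gets one with probability at least $1-he^{-h/2}\ge1/2$.

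Thus each crowded site yields the desired gadget with probability at least $(2K)^{-B}/2$. The probability that more than $|\Gamma|TR/K$ crowded sites all fail is at most $\exp(-4|\Gamma|R\Delta^2)$. There are at most $4^{|\Gamma|R\Delta^2}$ pairs $(X,Y)$ for the window. A union bound over pairs and windows completes the proof. ∎

Fix such a choice of gadgets.

**The Prophet.** A gadget has at most $\Delta$ branches. The probability that each of its sections contains a branch whose buyer has value $1$ is at most $\binom\Delta h\Delta^{-h}\le1/h!$. Since $h!$ exceeds every fixed power of $K$ for large $K$, with probability $1-o(1)$ this happens in no gadget.

In that case the prophet serves one buyer of value $1$ from every family that has one. Each chooser takes a section with no such branch. Every spine edge then carries at most $B-1$ forced trunks and one more path. Therefore
$$\mathrm{OPT}\ge(1-1/e-o(1))\,|\Gamma|\Delta K. \tag{7}$$

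**The Online Algorithm.** A family is *served* if one of its buyers of value $1$ is accepted. It contributes at most $B$ to the welfare, because its source has one outgoing edge.

Fix a window, and condition on everything up to the moment when all its early groups have arrived. Its late groups have not yet arrived. Let $X$ be the set of its trunks whose families are served. Let $Y$ be the set of its branches that have no saturated edge.

By Lemma 8, a gadget with all its trunks in $X$ has a section whose edges are all saturated. That section has no branch of $Y$. By Lemma 9, at most an $R/K$ fraction of the sites are crowded.

For a line $l$, let $x_l$ be the number of its trunks in $X$, and let $\Delta y_l$ be the number of its branches in $Y$. A late buyer can be accepted only if her branch is in $Y$. So the probability that $l$ ends up with served families in both halves is at most $\min\{1,x_l,y_l\}$.

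Over the lines through one site, these minima sum to at most $\Delta$ if the site is crowded, and to at most $R\Delta/K$ otherwise. Averaging over the times of the window, the expected number of lines served in both halves is at most $2|\Gamma|\Delta R/K$.

A line with $r\ge1$ served families is served in both halves of exactly $r-1$ dyadic intervals. The values $R$ sum to $Kh/2$ over all windows. Hence
$$\mathbb E[\mathrm{ALG}]\le B\,|\Gamma|\Delta\,(1+h).$$

Together with (7), this gives a ratio of $\Omega(K/\log K)$. Choosing the largest $K$ for which the network has at most $m$ edges, Theorem 1 follows from (6). ∎

## 8. Conclusion

For every fixed $B$, the optimal competitive ratio in acyclic networks with $m$ edges of capacity $B$ lies between $\widetilde\Omega(m^{1/(3B+16)})$ and $\widetilde O(m^{1/(2B)})$, and static anonymous prices attain the upper bound. Three questions remain open: the exact exponent, whether the upper bound extends to networks with directed cycles, and whether it can be achieved without knowing the distributions.
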